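# Optimal Safety Margins for Dual Relative Degree Cascades with Bounded Steering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety filters for underactuated vehicles are often designed on an integrator chain and transferred to the vehicle at the cost of a margin. We determine the order of the smallest margin that any controller can achieve when the disturbance and steering bounds are fixed and the thrust limit $T$ grows. We treat cascades $y^{(r)}=a(z)+B(z)u_1+d$ with reversible thrust $u_1$, where $z$ obeys a smooth, undisturbed control-affine system that can be confined to a compact set with input to spare. Under a spanning condition and a constant-rank condition, the optimal margin has order $T^{-\sigma/(1-\sigma)}$. The index $\sigma$ is computed from Lie derivatives of $B$, with weights that multiply rather than add. The lower bound holds even for a known constant disturbance. The upper bound is attained by a time-varying quadratic control barrier function along a planned steering motion. For dual relative degree $(r,q)$, when steering supplies all missing directions at order $q$, the margin has order $T^{-(r-q)/q}$ if $r>q$ and is bounded away from zero if $r\le q$.

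## I. Introduction

Control barrier functions (CBFs) turn safety requirements into inequalities on the input [2]. For complex systems, they are commonly built on a reduced-order model and combined with a certificate that the true system tracks this model [3]. Bahati et al. [1] carried out this program for systems with *dual relative degree* $(r,q)$. In such a system, thrust enters the $r$-th derivative of the position in only some directions, and a steering input changes those directions after $q$ integrations. Their theory places no bound on the steering input, makes no explicit use of $q$, and leaves uncertainty to future work.

Subsequent work has added unmatched disturbances [4] and a geometric synthesis for quadrotor-like systems [5], again with unconstrained inputs. There are also quadrotor barriers that account for body-rate limits [6] and practical tracking controllers for pivoted actuators [7]. For a particular model, the best tracking error can be computed numerically [8]. These results leave a structural question open. *With bounded steering, when can a vehicle be made to behave like its integrator chain, and what margin is unavoidable?*

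Qualitatively, this is a problem of almost disturbance decoupling [9], [10] in which only one of two input channels may become large. Oscillatory inputs are known to generate missing directions [11]–[13]. When the whole state must follow a path, their cost is governed by the lengths of Lie brackets [14]. We constrain only the position, and find a different law. A steering direction of order $j<r$ has weight $1-j/r$, and the weights of successive directions multiply.

We make three contributions, all for the cascades and assumptions described below. First, we define an index from these weights and prove a lower bound on the margin of every controller. Second, we construct a CBF that attains this bound up to a constant factor. Together, these give a necessary and sufficient Lie-algebraic condition for the margin to vanish as $T\to\infty$. Third, we evaluate the law for a unicycle, a quadrotor and a swiveling thruster. For the last of these, steering at two separated frequencies drives the margin to zero, while speeding up a single fixed oscillation does not.

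Several ingredients are borrowed. The lower bound uses Landau–Kolmogorov-type interpolation, which also underlies obstructions to local controllability [15]. It also uses a dyadic comparison of local expansions in the spirit of the reconstruction theorem [16]. The synthesis draws on nested oscillations [11], universal nonsingular inputs [17] and invariant ellipsoids [18]. To our knowledge, the index and the matching bounds are new.

## II. Technical Background

### A. Cascade Systems

Consider the system
$$
y^{(r)}=a(z)+B(z)u_1+d,\qquad \dot z=f(z)+\sum_{i=1}^{m_2}g_i(z)u_{2,i}. \tag{1}
$$
Here $y\in\mathbb R^p$ is the position, $z$ lies in a manifold, and all data are smooth. The thrust $u_1\in\mathbb R^{m_1}$ has dimension $m_1<p$. The thrust, steering input and disturbance are *admissible* if they are measurable and
$$
|u_1|\le T,\qquad |u_2|\le M,\qquad |d|\le D.
$$
The bounds $M,D>0$ are fixed throughout. With $Y=(y,\dot y,\dots,y^{(r-1)})$, the first equation reads
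$$
\dot Y=AY+E\big(a(z)+B(z)u_1+d\big), \tag{2}
$$
where $(A,E)$ is the controllable pair of an integrator chain.

**Assumption 1.** There are a nonempty compact set $K$, a smooth feedback $k_2$ and $\mu>0$ such that $|k_2|+\mu\le M$ on $K$, and $K$ is forward invariant under $u_2=k_2(z)+w(t)$ for every measurable $w$ with $|w|\le\mu$.

We write $\lesssim$ for inequality up to a constant, and $\asymp$ when this holds in both directions. Constants may depend on the system, $M$, $D$, the data of Assumption 1 and fixed auxiliary functions. They do not depend on $T$, time or the signals.

Vector fields act on matrix-valued functions entrywise, and we write $XC=L_XC$. We will use the identity
$$
L_gL_f^k=\sum_{l=0}^k(-1)^l\binom kl L_f^{k-l}L_{\mathrm{ad}_f^lg}, \tag{3}
$$
which follows by induction from $L_gL_f=L_fL_g-L_{[f,g]}$.

### B. Safety Margins and Control Barrier Functions

A *controller* maps admissible disturbances to admissible inputs so that the inputs on $[0,t]$ depend only on the disturbance on $[0,t]$. This includes well-posed static, dynamic and hybrid feedback.

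**Definition 1 (Optimal Margin).** For trajectories with $Y(0)=0$, let
$$
\varepsilon^*(T)=\sup_{z(0)\in K}\ \inf_{\text{controllers}}\ \sup_{d}\ \sup_{t\ge0}|y(t)|.
$$

Since neither $d$ nor $u_1$ affects $z$, the steering motion can be planned in advance. System (2) is then linear and time-varying.

**Definition 2 (CBF Along a Steering Motion).** Fix an admissible trajectory $z(\cdot)$. A $C^1$ function $h(t,Y)$ is a *CBF along $z(\cdot)$* if, for some $\gamma>0$, its derivative along (2) satisfies
$$
\max_{|u_1|\le T}\ \min_{|d|\le D}\ \dot h>-\gamma h\qquad\text{whenever }h\ge0.
$$

## III. Main Theoretical Contribution

### A. The Steering Index

We call $X_{ij}=\mathrm{ad}_f^{j-1}g_i$ a *letter of order* $j\ge1$ and give it the weight $(1-j/r)_+$. A *word* is a composition $W=X_k\cdots X_1$ of letters, and its weight is the product of their weights. The empty word is the identity and has weight $1$. Only finitely many words have weight above any given positive number.

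A family of words *spans at $z$* if the columns of the matrices $(WB)(z)$, with $W$ in the family, span $\mathbb R^p$.

**Definition 3 (Steering Index).** The *steering index* $\sigma(z)$ is the largest $\vartheta>0$ for which the words of weight at least $\vartheta$ span at $z$. If there is no such $\vartheta$, then $\sigma(z)=0$. A point $z_*$ is *regular* if
$$
\mathcal S(z)=\operatorname{span}\{\text{columns of }(WB)(z):\ W\text{ has weight}>\sigma(z_*)\}
$$
has constant dimension for $z$ near $z_*$.

Since $m_1<p$, we have $\sigma(z)<1$. By construction, $\mathcal S(z_*)\ne\mathbb R^p$. The index is lower semicontinuous, so it attains its minimum on $K$. Regular points are dense: within any open set, first maximize the index and then maximize $\dim\mathcal S$.

**Assumption 2.** The family of all words, including those of weight zero, spans at every point of $K$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and suppose that $\sigma=\min_K\sigma(z)$ is attained at a regular point. Then, for all sufficiently large $T$,*
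$$
\varepsilon^*(T)\asymp T^{-\sigma/(1-\sigma)}. \tag{4}
$$
*In particular, $\varepsilon^*(T)\to0$ if and only if the words formed from letters of order less than $r$ span at every point of $K$.*

The following heuristic explains the weights. A force of size $T$ must oscillate on the time scale $\delta=(\varepsilon/T)^{1/r}$ if it is to move the vehicle by at most $\varepsilon$. In that time, bounded steering moves $z$ by about $\delta^j$ along a letter $X$ of order $j$. Correlating the two oscillations produces a mean force along $XB$ of size $T'=T\delta^j$. Thus
$$
T'/\varepsilon=(T/\varepsilon)^{1-j/r}.
$$
This mean force can itself be oscillated more slowly, which multiplies the exponents. The force available in the weakest direction is then $\varepsilon(T/\varepsilon)^\sigma$, and it must balance the disturbance.

Theorem 1 follows from Theorems 2 and 3 below.

### B. A Lower Bound for All Controllers

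The lower bound is local and needs neither Assumption 1 nor Assumption 2.

**Theorem 2.** *Let $z_*$ be a regular point with index $\sigma$. There are $c,t_0>0$, a unit vector $\nu$ and a neighborhood of $z_*$ with the following property. For each $z(0)$ in this neighborhood, one of the constant disturbances $d=\pm D\nu$ forces*
$$
\max_{0\le t\le t_0}|y(t)|\ge c\,T^{-\sigma/(1-\sigma)}
$$
*for every $T\ge1$, every $Y(0)$ and all admissible inputs.*

*Proof.* Let $\Pi(z)$ be the orthogonal projection onto $\mathcal S(z)^\perp$. By regularity, it is smooth on a relatively compact open neighborhood $O$ of $z_*$. Choose a unit vector $\nu\perp\mathcal S(z_*)$, put $n_*=\nu^\top\Pi$, and shrink $O$ so that $n_*\nu\ge1/2$ on $O$.

Choose $t_0\le1$ and the neighborhood of initial states so that all admissible trajectories $z(\cdot)$ stay in a fixed compact subset of $O$ until time $t_0$. Choose the sign of $d$ so that
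$$
\big|n_*(z(0))\big(a(z(0))+d\big)\big|\ge D/2. \tag{5}
$$
Suppose that $|y|\le\varepsilon$ on $[0,t_0]$, where $0<\varepsilon\le1$. It suffices to show that $\varepsilon^{1-\sigma}T^\sigma\gtrsim1$. Steps 1–4 treat $\sigma>0$, which implies $r\ge2$.

*Step 1: averaged forces.* After cutting off $f$ outside $O$, we may assume that its flow $\Phi$ is complete. For $\tau\le t\le t_0$, let
$$
z_\tau(t)=\Phi_{t-\tau}(z(\tau)).
$$
This is the admissible trajectory obtained by switching off the steering at time $\tau$. Write
$$
F=B(z)u_1=y^{(r)}-a(z)-d.
$$

For $0\le\tau\le t_0$ and $0<s\le t_0$, let $\mathcal T(\tau,s)$ be the set of smooth functions $\varphi$ on $\mathbb R$ that are supported in $[\tau,\tau+s]\cap[0,t_0]$ and satisfy $|\varphi^{(l)}|\le s^{-1-l}$ for $0\le l\le r$. For a smooth row-valued function $n$ on $O$, define
$$
\Lambda_n(s)=\sup_\tau\ \sup_{\varphi\in\mathcal T(\tau,s)}\Big|\int\varphi(t)\,n(z_\tau(t))F(t)\,dt\Big|.
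$$
The first $r$ derivatives of $t\mapsto n(z_\tau(t))$ are uniformly bounded. We can either use $|F|\lesssim T$ or integrate by parts $r$ times, so
$$
\Lambda_n(s)\lesssim\min\{T,\ \varepsilon s^{-r}+1\}. \tag{6}
$$
The same estimate holds if $n$ also depends smoothly on $t-\tau$.

*Step 2: a recursion across scales.* For almost every $\rho<t$,
$$
\partial_\rho z_\rho(t)=\sum_iu_{2,i}(\rho)\,\big((\Phi_{t-\rho})_*g_i\big)(z_\rho(t)).
$$
The Taylor coefficient of $\lambda^{j-1}$ in $(\Phi_\lambda)_*g_i$ is $(-1)^{j-1}X_{ij}/(j-1)!$. Therefore
$$
n(z(t))-n(z_\tau(t))=\sum_i\sum_{j=1}^r\int_\tau^tu_{2,i}(\rho)(t-\rho)^{j-1}n_{ij}(z_\rho(t))\,d\rho. \tag{7}
$$
Here $n_{ij}$ is a constant multiple of $X_{ij}n$ for $j<r$. The remainder $n_{ir}$ is smooth and also depends smoothly on $t-\rho$.

Suppose that $nB\equiv0$, so that $n(z(t))F(t)=0$. Multiply (7) by $\varphi(t)F(t)$ with $\varphi\in\mathcal T(\tau,s)$, and integrate first in $t$.

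Insert a smooth partition of unity $\sum_{s'}\kappa_{s'}(t-\rho)=1$ on $0<t-\rho\le s$, indexed by $s'=s,s/2,s/4,\dots$. Choose $\kappa_{s'}$ to vanish on $(0,s]\setminus[s'/4,s']$, with $|\kappa_{s'}^{(l)}|\lesssim(s')^{-l}$. For fixed $\rho$, the function
$$
t\mapsto\varphi(t)(t-\rho)^{j-1}\kappa_{s'}(t-\rho),
$$
extended by zero, is $O((s')^j/s)$ times an element of $\mathcal T(\rho,s')$. The remaining integral in $\rho$ has length at most $s$. Using (6) for the remainder gives
$$
\Lambda_n(s)\lesssim\sum_{s'}\Big[\sum_i\sum_{j<r}(s')^j\Lambda_{X_{ij}n}(s')+(s')^r\min\{T,\varepsilon(s')^{-r}+1\}\Big]. \tag{8}
$$

*Step 3: induction on weights.* For $\vartheta>0$, say that $n$ has *level* $\vartheta$ if $n\,(WB)\equiv0$ on $O$ for every word of weight greater than $\vartheta$. Put $T_\vartheta=\varepsilon(T/\varepsilon)^\vartheta$. We claim that
$$
n\text{ has level }\vartheta\quad\Longrightarrow\quad\Lambda_n(s)\lesssim T_\vartheta+s. \tag{9}
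$$
We induct on the least $k\ge0$ with $\vartheta\ge(1-1/r)^k$. If $\vartheta\ge1$, then $T_\vartheta\ge T$ and (9) follows from (6).

If $\vartheta<1$, then $nB\equiv0$ and (8) applies. Let $X$ be a letter of order $j<r$, and put $\vartheta'=\vartheta/(1-j/r)$. The product rule
$$
(Xn)(WB)=X\big(n\,(WB)\big)-n\,(XWB)
$$
shows that $Xn$ has level $\vartheta'$. By the induction hypothesis and (6),
$$
\Lambda_{Xn}(s')\lesssim\min\{T_{\vartheta'},\varepsilon(s')^{-r}\}+1.
$$
Splitting the dyadic sum at $s'=(\varepsilon/T_{\vartheta'})^{1/r}$ gives two geometric series, so
$$
\sum_{s'}(s')^j\min\{T_{\vartheta'},\varepsilon(s')^{-r}\}\lesssim T_{\vartheta'}^{\,1-j/r}\varepsilon^{j/r}=T_\vartheta.
$$
For the remainder in (8), bounding a minimum by a weighted geometric mean gives
$$
(s')^r\min\{T,\varepsilon(s')^{-r}\}\le T_\vartheta\,(s')^{r\vartheta},
$$
which sums to $O(T_\vartheta)$. The additive constants contribute $O(s)$. This proves (9).

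*Step 4: conclusion for $\sigma>0$.* The function $n_*$ has level $\sigma$. Take $\varphi(t)=s^{-1}\varphi_0(t/s)\in\mathcal T(0,s)$, where $\varphi_0\ge0$ is a fixed nonzero bump function. Integrate $a+d=y^{(r)}-F$ against $\varphi(t)n_*(\Phi_t(z(0)))$. By (5) and (9),
$$
D\lesssim\varepsilon s^{-r}+T_\sigma+s.
$$
Fix $s$ small enough to absorb the last term. Since $\varepsilon\le T_\sigma$, we obtain $T_\sigma\gtrsim1$.

*Step 5: the case $\sigma=0$.* Every letter $X$ of order less than $r$ now maps sections of $\mathcal S$ to sections of $\mathcal S$. With $P=I-\Pi$, this gives $\Pi(XP)=0$, and by symmetry $(XP)\Pi=0$. Differentiating $P^2=P$ gives $P(XP)P=0$. Hence $XP=0$ and $Xn_*=0$.

By (3), $L_{g_i}L_f^kn_*=0$ for $k\le r-2$. Thus $t\mapsto n_*(z(t))$ has $r$ essentially bounded derivatives, uniformly over admissible inputs. Integrating against $\varphi(t)n_*(z(t))$ eliminates $F$ and gives $D\lesssim\varepsilon s^{-r}+s$. Fixing $s$ small yields $\varepsilon\gtrsim1$. ∎

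Theorem 2 allows every $Y(0)$. In a smaller ball, therefore, no state with $z$ near $z_*$ can be certified safe against all admissible disturbances, by a CBF or by any other method.

**Remark 1.** Reversible thrust is necessary for a vanishing margin when $m_1=1$. Suppose that $u_1\ge0$ and $b=B(z(0))\ne0$. For small $s$, testing (1) against $\varphi b^\top$ gives $\int\varphi u_1\lesssim\varepsilon s^{-r}+1$. For a unit vector $\nu\perp b$, we then have $|\int\varphi\,\nu^\top F|\lesssim s(\varepsilon s^{-r}+1)$. The argument of Step 4 gives $\varepsilon\gtrsim1$ for every $r$ and $T$.

### C. CBF Synthesis

We first choose a steering input that is informative at prescribed time scales. We then use it to reproduce an arbitrary force up to a small position offset, and finally convert this construction into a CBF.

Fix $N\ge2$. Let $\mathcal A$ be the finite-dimensional algebra of noncommutative polynomials in symbols $\mathsf f,\mathsf g_1,\dots,\mathsf g_{m_2}$, modulo terms of degree at least $N$. We identify its elements with their coefficient vectors. For a bounded input $u$, define $S_u(\lambda)\in\mathcal A$ and its Gram matrix by
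$$
\dot S_u=S_u\Big(\mathsf f+\sum_iu_i\mathsf g_i\Big),\quad S_u(0)=1,\qquad\Gamma(u)=\int_0^1S_uS_u^\top d\lambda.
$$
Let the symbols act as $L_f$ and $L_{g_i}$. Applying the fundamental theorem of calculus $N$ times gives the Chen–Fliess expansion [19]:
$$
G(z(t+\lambda))=\big(S_{u_2(t+\cdot)}(\lambda)G\big)(z(t))+O(\lambda^N). \tag{10}
$$
For each smooth $G$, this holds uniformly over admissible trajectories in $K$.

**Lemma 1.** *Given $N$ and $\mu'>0$, there are $\eta>0$ and a smooth periodic function $w$, with zero mean and $|w|\le\mu'$, for which the following holds. If $|u|\le M$ and*
$$
\sup_{0\le\lambda\le1}\Big|\int_0^\lambda\big(u(\rho)-c-w(\rho+\phi)\big)\,d\rho\Big|\le\eta \tag{11}
$$
*for some $|c|\le M$ and $\phi\in\mathbb R$, then $\Gamma(u)\succeq\eta I$.*

The proof is in the appendix. We call $u_2$ *exciting at scale $\delta$* if $\Gamma(u_2(t+\delta\,\cdot))\succeq\eta I$ for all $t\ge0$.

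Below, a *signal* is a bounded continuous function on $\mathbb R$ that vanishes on $(-\infty,0]$. Signals carry the supremum norm. A linear operator on signals has *memory $\delta$* if it maps signals supported in $[t_1,t_2]$ to signals supported in $[t_1,t_2+\delta]$.

**Lemma 2.** *Let $u_2$ be continuous, admissible and exciting at scale $\delta\le1$, with $z(\cdot)$ in $K$. Let $C$ be a smooth matrix function and $X$ a letter of order $j\le N-r$. There are linear operators $\mathcal U,\mathcal P,\mathcal E$ with memory $\delta$ such that, for every signal $v$,*
$$
C(z)\,\mathcal Uv=(XC)(z)\,v+(\mathcal Pv)^{(r)}+\mathcal Ev, \tag{12}
$$
$$
\|\mathcal U\|\lesssim\delta^{-j},\qquad\|\mathcal P\|\lesssim\delta^{r-j},\qquad\|\mathcal E\|\lesssim\delta^{N-r-j}.
$$

*Proof.* Regard the iterated commutator $X$ as a homogeneous element of $\mathcal A$ of degree $j$. For $t\ge0$, put $\hat u=u_2(t+\delta\,\cdot)$ and
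$$
\chi_t(\lambda)=\delta^{-j-1}\,S_{\hat u}(\lambda/\delta)^\top\Gamma(\hat u)^{-1}X,\qquad0\le\lambda\le\delta.
$$
This function is continuous in $(t,\lambda)$, and $|\chi_t|\lesssim\delta^{-j-1}$. The degree-$k$ part of $S_{u_2(t+\cdot)}(\lambda)$ is $\delta^k$ times that of $S_{\hat u}(\lambda/\delta)$. Hence
$$
\int_0^\delta\chi_t(\lambda)S_{u_2(t+\cdot)}(\lambda)\,d\lambda=X.
$$

Adjoin the elapsed time $\lambda$ to the state, which replaces $f$ by $\partial_\lambda+f$. This leaves the vector field $X$ unchanged, so $X(\lambda^lC)=\lambda^lXC$. Applying (10) to $\lambda^lC$ gives
$$
\int_0^\delta\lambda^l\chi_t(\lambda)C(z(t+\lambda))\,d\lambda=\mathbf 1_{\{l=0\}}(XC)(z(t))+O(\delta^{N-j})
$$
for $0\le l<r$.

Let $m_t$ be the matrix-valued measure on $[0,\delta]$ with density $\chi_t(\lambda)C(z(t+\lambda))$, minus a point mass $(XC)(z(t))$ at $0$. Its moments of order less than $r$ are $O(\delta^{N-j})$. Let $e_t$ be the polynomial density on $[0,\delta]$ of degree less than $r$ with the same moments. Rescaling to $[0,1]$ shows that $|e_t|\lesssim\delta^{N-j-r}$.

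The measure $m_t-e_t\,d\lambda$ has $r$ vanishing moments and total variation $O(\delta^{-j})$. Its $r$-fold primitive $\pi_t$ is therefore supported in $[0,\delta]$, with $|\pi_t|\lesssim\delta^{r-1-j}$. Define
$$
(\mathcal Uv)(t')=\int_{\max\{0,t'-\delta\}}^{t'}\chi_t(t'-t)\,v(t)\,dt\qquad(t'\ge0).
$$
Define $\mathcal P$ and $\mathcal E$ in the same way, with kernels $\pi_t$ and $e_t$. The norm and memory bounds follow. Integrating the distributional identity $m_t=\pi_t^{(r)}+e_t$, translated by $t$, against $v(t)\,dt$ gives (12). ∎

We next apply this lemma once for each letter of a word, at a different scale each time.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and put $\sigma=\min_K\sigma(z)$. If $\sigma>0$, let $R$ be sufficiently large and $\varepsilon=R^{-\sigma}$. If $\sigma=0$, let $R=\varepsilon=1$. Put $\ell=\varepsilon^{1/r}$. For each $z(0)\in K$, there are an admissible steering input that keeps $z$ in $K$ and linear operators with memory $\ell$ such that*
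$$
B(z)\,\mathcal Uv=v+(\mathcal Pv)^{(r)}+\mathcal Ev, \tag{13}
$$
$$
\|\mathcal U\|\lesssim\varepsilon R,\qquad\|\mathcal P\|\lesssim\varepsilon,\qquad\|\mathcal E\|\le e^{-2}.
$$
*The constants are independent of $R$ and $z(0)$.*

*Proof.* Suppose first that $\sigma>0$. Set $N=2r$, and consider the finite set of scales
$$
\Delta=\{R^{-\vartheta/r}:\ \vartheta>\sigma\text{ is the weight of a word}\}.
$$
Take $w$ from Lemma 1 with $\mu'=\mu/|\Delta|$, and let
$$
u_2(t)=k_2(z(t))+\sum_{\delta\in\Delta}w(t/\delta). \tag{14}
$$
By Assumption 1, this input is admissible and keeps $z$ in $K$.

Fix $\delta\in\Delta$ and $t\ge0$. In (11), take
$$
u=u_2(t+\delta\,\cdot),\qquad\phi=t/\delta,\qquad c=k_2(z(t))+\sum_{\delta'>\delta}w(t/\delta').
$$
Since $w$ is Lipschitz and has a bounded primitive, the left side of (11) is
$$
O\Big(\delta+\sum_{\delta'>\delta}\delta/\delta'+\sum_{\delta'<\delta}\delta'/\delta\Big).
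$$
This tends to zero uniformly as $R\to\infty$. Thus, for large $R$, the input (14) is exciting at every scale in $\Delta$.

The words of weight at least $\sigma$ span on $K$. The pseudoinverse of the block matrix $[WB]_W$ therefore gives a pointwise linear decomposition
$$
v=\sum_W(WB)(z)\,v_W,\qquad\|v_W\|\lesssim\|v\|.
$$
Normalize $\|v\|=1$ and fix one such word $W=X_k\cdots X_1$, with orders $j_1,\dots,j_k$. Let $C_m=X_m\cdots X_1B$ and let $\vartheta_m$ be the weight of $X_m\cdots X_1$, so that $C_0=B$ and $\vartheta_0=1$.

Start from $v_k=v_W$. For $m=k,\dots,1$, apply Lemma 2 to $C_{m-1}$ and $X_m$ at the scale $\delta_m=R^{-\vartheta_{m-1}/r}\in\Delta$, and set $v_{m-1}=\mathcal U_mv_m$. Since $\vartheta_k\ge\sigma$, we have $\|v_k\|\lesssim\varepsilon R^{\vartheta_k}$. The identity $\delta_m^{-j_m}R^{\vartheta_m}=R^{\vartheta_{m-1}}$ then gives, inductively,
$$
\|v_{m-1}\|\lesssim\varepsilon R^{\vartheta_{m-1}},\qquad
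\|\mathcal P_mv_m\|+\|\mathcal E_mv_m\|\lesssim\delta_m^r\,\varepsilon R^{\vartheta_{m-1}}=\varepsilon.
$$
Summing (12) over $m$ and over the words gives (13), with $\|\mathcal E\|\lesssim\varepsilon$. Since $\vartheta_{m-1}>\sigma$, we have $\delta_m/\ell\to0$. The memory bound and $\|\mathcal E\|\le e^{-2}$ follow for large $R$.

If $\sigma=0$, Assumption 2 and compactness provide finitely many words that span on $K$. Let $J$ bound the sum of the orders in each word. Take $N=J+r+1$ and use a single scale $\delta$ for all letters. For small $\delta$, the same argument gives (13) with memory at most $J\delta$ and $\|\mathcal E\|\lesssim\delta^{N-r-J}=\delta$. Fixing $\delta$ sufficiently small completes the proof. ∎

**Theorem 3.** *Let Assumptions 1 and 2 hold, and put $\sigma=\min_K\sigma(z)$ and $\bar D=D+\max_K|a|$. There are $C,T_0>0$ with the following property. For every $T\ge T_0$ and $z(0)\in K$, there are an admissible steering motion in $K$, a number $\ell>0$ and matrices $Q(t)\succ0$ and $H(t)$ such that*
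$$
h(t,Y)=1-\frac{Y^\top Q(t)^{-1}Y}{2\ell\bar D^2}
$$
*is a CBF along this motion. The feedback $u_1=H(t)Q(t)^{-1}Y$ renders $\{h\ge0\}$ forward invariant for all admissible disturbances. On this set,*
$$
|u_1|\le T,\qquad|y|\le C\,T^{-\sigma/(1-\sigma)}.
$$

*Proof.* Use the steering motion and operators of Lemma 3. We build a response to an impulsive disturbance at each time $s\ge-\ell$, and take $Q$ to be a weighted Gramian of these responses.

Fix a smooth function $\beta$ equal to $1$ on $[0,1]$ and $0$ on $[2,\infty)$. For $t\ge s$, let
$$
y_s(t)=\beta\Big(\frac{t-s}\ell\Big)\frac{(t-s)^{r-1}}{(r-1)!}\,I_p.
$$
Let $v_s=y_s^{(r)}$ for $t>s$, and $v_s=0$ otherwise. Its columns are signals supported in $[s+\ell,s+2\ell]$, with norm $O(1/\ell)$. Acting columnwise, define
$$
\tilde v_s=\sum_{k\ge0}(-\mathcal E)^kv_s,\qquad U(\cdot,s)=\mathcal U\tilde v_s,\qquad G_1(\cdot,s)=y_s+\mathcal P\tilde v_s.
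$$
Since $\tilde v_s+\mathcal E\tilde v_s=v_s$, identity (13) gives $\partial_t^rG_1=B(z)U$.

Stack $G_1$ and its first $r-1$ time derivatives into a matrix $G$. Then $U$ and $G$ are jointly continuous, and
$$
\partial_tG=AG+EB(z)U,\qquad G(t,s)=e^{A(t-s)}E\quad\text{for }0\le t-s\le\ell.
$$
The $k$-th term of $\tilde v_s$ has norm $O(e^{-2k}/\ell)$ and vanishes after time $s+(k+2)\ell$. Using $\varepsilon=\ell^r$, we obtain
$$
|U(t,s)|\lesssim\frac{\varepsilon R}\ell e^{-(t-s)/\ell},\qquad|G_1(t,s)|\lesssim\frac\varepsilon\ell e^{-(t-s)/\ell}. \tag{15}
$$

For $t\ge0$, define
$$
Q(t)=\int_{-\ell}^te^{(t-s)/\ell}GG^\top ds,\qquad H(t)=\int_{-\ell}^te^{(t-s)/\ell}UG^\top ds.
$$
The contribution of $s\in[t-\ell,t]$ to $Q$ is a weighted controllability Gramian of $(A,E)$, so $Q(t)\succ0$. Moreover, $Q$ is $C^1$ and
$$
\dot Q=EE^\top+Q/\ell+AQ+QA^\top+EBH+(EBH)^\top.
$$
Put $\xi=Q^{-1}Y$, $V=\xi^\top Q\xi$ and $u_1=H\xi$. Along (2),
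$$
\dot V=-V/\ell-|E^\top\xi|^2+2\xi^\top E(a+d)\le-V/\ell+\bar D^2.
$$
It follows that
$$
\dot h\ge-h/\ell+1/(2\ell). \tag{16}
$$
Thus $\{h\ge0\}$ is forward invariant.

It remains to check the bounds. The vectors $y$ and $u_1$ are the weighted integrals of $G_1G^\top\xi$ and $UG^\top\xi$, and $V$ is the weighted integral of $|G^\top\xi|^2$. By Cauchy–Schwarz and (15),
$$
|y|^2\lesssim\varepsilon^2V/\ell,\qquad|u_1|^2\lesssim(\varepsilon R)^2V/\ell.
$$
On $\{h\ge0\}$ we have $V\le2\ell\bar D^2$. Hence $|y|\lesssim\varepsilon$ and $|u_1|\le C_1\varepsilon R$, with $C_1$ independent of $R$ and $z(0)$.

If $\sigma>0$, choose $R=(T/C_1)^{1/(1-\sigma)}$. If $\sigma=0$, take $T_0=C_1$. In both cases the stated bounds hold, and (16) verifies Definition 2 with $\gamma=1/\ell$. ∎

*Proof of Theorem 1.* Apply Theorem 2 at a regular minimizer of the index to obtain the lower bound. Since $h(0,0)=1$, Theorem 3 gives the upper bound. Finally, $\sigma>0$ exactly when the words of positive weight span at every point of $K$. ∎

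### D. Consequences for Dual Relative Degree Systems

We now specialize to the structure studied in [1]. We make explicit that steering first affects $B$ at order $q$, and require that it supply all missing directions at that order.

**Corollary 1 (Dual Relative Degree).** *Let Assumption 1 hold. Suppose that, at every $z$, $\operatorname{rank}B=m_1$, $L_{g_i}L_f^kB=0$ for all $i$ and $0\le k\le q-2$, and*
$$
\operatorname{rank}\big[\,B\quad L_{g_1}L_f^{q-1}B\quad\cdots\quad L_{g_{m_2}}L_f^{q-1}B\,\big]=p.
$$
*Then, as $T\to\infty$,*
$$
\varepsilon^*(T)\asymp\begin{cases}T^{-(r-q)/q},&r>q,\\ 1,&r\le q.\end{cases}
$$

*Proof.* By (3), letters of order less than $q$ annihilate $B$, and $X_{iq}B=\pm L_{g_i}L_f^{q-1}B$. Thus the words of weight at least $(1-q/r)_+$ span everywhere. Words of greater weight contain only letters of order less than $q$, so they generate just the range of $B$. Every point is therefore regular with index $(1-q/r)_+$, and Theorem 1 applies. ∎

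The same law governs the transfer of safety filters from the integrator chain.

**Corollary 2 (Transfer of Safety).** *Let the hypotheses of Theorem 1 hold and fix $\bar v>0$. Let $\hat y^{(r)}=v$, with $\hat Y(0)=Y(0)$ and $z(0)\in K$, where $v$ is any measurable command with $|v|\le\bar v$. For large $T$, an admissible feedback with no preview of $v$ or $d$ guarantees*
$$
|y(t)-\hat y(t)|\le C\,T^{-\sigma/(1-\sigma)}\qquad(t\ge0),
$$
*where $C$ depends on $\bar v$. No controller has a smaller worst-case order, even when $d=0$.*

*Proof.* The error $y-\hat y$ satisfies (1) with disturbance $d-v$. Apply Theorem 3 with the bound $D+\bar v$, and Theorem 2 with the bound $\bar v$. ∎

Any bounded safety filter for the integrator chain, smooth or not, therefore protects the true vehicle once its position constraint is tightened by this amount. The estimate concerns position only, and the derivatives of $y-\hat y$ need not be small.

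## IV. Case Study: Unicycle with Unknown Drift

Consider
$$
\dot y=b(\theta)u_1+d,\qquad\dot\theta=u_2,\qquad b=(\cos\theta,\sin\theta)^\top,
$$
with $K=\mathbb S^1$ and $k_2=0$. Here $r=q=1$, so the margin does not vanish. Its limit can be found exactly. For $T\ge2D$,
$$
\frac DM\le\varepsilon^*(T)\le\frac DM\sqrt{1+\frac{D^2}{(T-D)^2}}. \tag{17}
$$

To prove this, let $(x_1,x_2)$ and $(d_1,d_2)$ be the components of $y$ and $d$ in the frame $(b,b^\perp)$. Then
$$
\dot x_1=u_1+u_2x_2+d_1,\qquad\dot x_2=-u_2x_1+d_2.
$$
Suppose that a controller guarantees $|y|\le\varepsilon<D/M$. On successive intervals of length $\tau$, hold $d$ equal to the value of $Db^\perp$ at the start of the interval. For small $\tau$, we get $\dot x_2\ge D\cos(M\tau)-M\varepsilon>0$ at almost all times, a contradiction.

For the upper bound, put $\rho=D/M$ and apply $(u_1,u_2)=(T,0)$ until $x_1=\rho$. This takes time at most $\rho/(T-D)$, so $|x_2|\le D\rho/(T-D)$. The inputs $u_2=d_2/\rho$ and $u_1=-d_1-u_2x_2$ are then admissible and hold $(x_1,x_2)$ fixed. This proves (17).

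The second phase controls an off-axis point, as in [20]. That classical construction is thus asymptotically minimax optimal.

## V. Case Study: Quadrotor

Consider
$$
\ddot y=-ge_3+\mathbf Re_3u_1+d,\qquad\dot{\mathbf R}=\mathbf R\hat\omega,
$$
where $\mathbf R\in SO(3)$ and $\hat\omega x=\omega\times x$.

### A. Moment Inputs

Let $J\dot\omega=J\omega\times\omega+u_2$. For any $\kappa>0$, take $k_2=-\kappa J\omega$ and $\mu=M/2$. Under the inputs in Assumption 1,
$$
\tfrac{d}{dt}\tfrac12|J\omega|^2\le-\kappa|J\omega|^2+\mu|J\omega|.
$$
The assumption therefore holds with $K=SO(3)\times\{|J\omega|\le\mu/\kappa\}$.

For $B=\mathbf Re_3$, we have $L_{g_i}B=0$ and $L_{g_i}L_fB=\mathbf R(J^{-1}e_i\times e_3)$. Corollary 1 applies with $(r,q)=(2,2)$ and gives $\varepsilon^*(T)\asymp1$. No amount of thrust removes the margin imposed by a moment limit.

### B. Body-Rate Inputs

Now let $u_2=\omega$, as in the hardware model of [1], with $K=SO(3)$ and $k_2=0$. Then $L_{g_i}B=\mathbf R(e_i\times e_3)$ and $(r,q)=(2,1)$. With reversible thrust, $\varepsilon^*(T)\asymp1/T$ for every rate limit $M>0$. Replacing moment inputs by rate inputs therefore changes whether the margin can vanish at all. With one-directional thrust, Remark 1 shows that it vanishes in neither model.

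## VI. Case Study: Swiveling Thruster

Consider a point mass in $\mathbb R^3$ with one reversible thruster that swivels on a cone:
$$
\ddot y=B(\theta)u_1+d,\qquad\dot\theta=u_2,\qquad B=(\cos\theta,\sin\theta,1)^\top.
$$
Take $K=\mathbb S^1$ and $k_2=0$. The only nonzero letter is $\partial_\theta$, of weight $1/2$. Since $B,B',B''$ are independent, every point is regular with index $1/4$. Theorem 1 gives
$$
\varepsilon^*(T)\asymp T^{-1/3}.
$$
The steering input (14) has two periods, of orders $T^{-2/3}$ and $T^{-1/3}$.

A single rescaled waveform cannot achieve this. Let $u_2=w(t/\delta)$, where $\delta\le1$ and $w$ is a fixed smooth periodic function with zero mean. Put
$$
n(\theta)=(\cos\theta,\sin\theta,-1),\qquad m(t)=n(\theta)-(\theta-\theta(0))\,n'(\theta).
$$
Then $mB=0$, $me_3=-1$, and
$$
\ddot m=-n''\dot\theta^2-(\theta-\theta(0))\big(n'''\dot\theta^2+n''\ddot\theta\big).
$$
Since $|\theta-\theta(0)|\lesssim\delta$ and $|\ddot\theta|\lesssim1/\delta$, the functions $m,\dot m,\ddot m$ are bounded independently of $\delta$. For $d=De_3$ and a fixed bump function $\varphi\ge0$,
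$$
D\int\varphi\,dt=\Big|\int\tfrac{d^2}{dt^2}(\varphi m)\,y\,dt\Big|\lesssim\sup|y|.
$$
The margin is thus bounded below, uniformly in $\delta$ and $T$.

## VII. Conclusion

For cascades with reversible thrust and bounded steering, under confinement, spanning and regularity assumptions, we determined the order of the optimal safety margin as the thrust limit grows. We also constructed a time-varying CBF that attains this order. The exponent comes from multiplicative weights on Lie derivatives of the thrust matrix. Under the rank conditions of Corollary 1, the margin vanishes exactly when $r>q$.

The synthesis relies on a planned, undisturbed steering motion. Disturbances in the steering dynamics and the exponent at nonregular points remain open.

## Appendix

*Proof of Lemma 1.* Call an input on a compact interval *rich* if the values of $S_u$ on that interval span $\mathcal A$. On $[0,1]$, this is equivalent to $\Gamma(u)\succ0$. We use three properties.

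1. An input with a rich restriction to a subinterval is rich. Indeed, $S_u(\lambda_0+\lambda)=S_u(\lambda_0)S_{u(\lambda_0+\cdot)}(\lambda)$, and $S_u(\lambda_0)$ is invertible because its constant term is $1$.
2. Linear rescaling of time preserves richness, since it multiplies each homogeneous part of $S_u$ by a positive constant.
3. If uniformly bounded inputs $u_k$ have primitives converging uniformly to that of $u$, then $S_{u_k}\to S_u$ uniformly. The $u_k$ converge weak-$*$ and the $S_{u_k}$ are equi-Lipschitz, so every uniform subsequential limit solves the integral equation for $S_u$.

Fix $c$, and consider piecewise constant inputs with values within $\mu'$ of $c$. Their terminal values are the products $e^{t_1v_1}\cdots e^{t_kv_k}$, where $t_m\ge0$ and $v_m=\mathsf f+\sum_iu_{m,i}\mathsf g_i$. These products are polynomial in $t_1,\dots,t_k$. Their linear span therefore contains the coefficient of $t_1\cdots t_k$, which is $v_1\cdots v_k$. The possible $v_m$ span the degree-one part of $\mathcal A$, so the terminal values span $\mathcal A$.

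The same is true after left multiplication by an invertible element. Hence any such input that is not rich can be prolonged so that the span of the values of $S_u$ strictly increases. After finitely many prolongations, we obtain a rich input $c+w_c$ with $|w_c|\le\mu'$.

By property 3, $c'+w_c$ is rich for all $c'$ near $c$. Cover the ball $|c|\le M$ by finitely many such neighborhoods and concatenate the corresponding $w_c$. Append the negative of this concatenation, rescale to length $1/2$, and extend periodically. The resulting function $w_0$ has zero mean and satisfies $|w_0|\le\mu'$.

Every interval of length $1$ contains a complete copy of the concatenation. By properties 1 and 2, every input $c+w_0(\cdot+\phi)$ with $|c|\le M$ is therefore rich on $[0,1]$.

This family is compact in the uniform distance between primitives. By property 3, there is $\eta>0$ such that $\Gamma(u)\succeq\eta I$ whenever $|u|\le M$ and $u$ lies within distance $2\eta$ of the family. Otherwise, a sequence of counterexamples with $\eta\to0$ would have a subsequence converging to a member of the family with singular Gram matrix.

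Finally, mollify $w_0$ to obtain a smooth periodic $w$ with $\int_0^1|w-w_0|\le\eta$. Mollification preserves the zero mean and the bound $\mu'$. Any input satisfying (11) then lies within distance $2\eta$ of the family, which proves the lemma. ∎
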